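# Open-Ended Prediction with Limited Selectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Prediction with Limited Selectivity [LQ25], a forecaster predicts the average of an upcoming window of an arbitrary bounded sequence, and the window must start at one of a given set of times. We ask which sets of start times allow accurate prediction if the forecaster commits to the predicted value but decides online when the window ends. The answer is governed by a combinatorial parameter $d$, the *back-loaded depth*. On every instance, the optimal squared error lies between $2^{-O(d+1)}$ and $2^{-\Omega(d/\log d)}$, and both extremes occur. The geometric and Cantor instances of [LQ25], which force constant error in the original model, now admit polynomially small error. The direction of time also matters: $m$ blocks of doubling lengths have optimal error $m^{-2/3}$ up to logarithmic factors, while the same blocks in reverse order force constant error.

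## 1 Introduction

A forecaster watches an arbitrary sequence of $n$ numbers in $[0,1]$ and must, once, predict the average of a window that begins at the current time. If the window may begin anywhere, the optimal squared error is $\Theta(1/\log n)$ [Dru13, QV19]. Liu and Qiao [LQ25] showed that restricting the start times can destroy this guarantee. When the gaps between permitted times double, or follow a Cantor pattern, the error stays constant however many permitted times there are.

In these models, the end of the window is declared together with the forecast. Yet someone who can enter a position only on certain dates may be free to leave it at any moment. Can freedom in closing the window make up for restrictions on opening it?

We answer this question for every set of start times. The predicted value remains irrevocable, so the task is to name a number that the running average will approach at some later time. Our contributions are the following.

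- We define the back-loaded depth of an instance and show that it determines the logarithm of the optimal error up to a logarithmic factor. In particular, it determines exactly which families of instances allow vanishing error.
- We show that neither the upper nor the lower bound can be improved as a function of the depth.
- We obtain polynomial rates on the geometric, Cantor and random instances of [LQ25], with the exact exponent for the geometric one.

### 1.1 Problem Formulation

We use the block representation of [LQ25]. An *instance* is a list $\mathcal L=(l_1,\dots,l_m)$ of positive integers. Let $t_i=l_1+\dots+l_i$ and $n=t_m$. Block $i$ consists of the timesteps in $(t_{i-1},t_i]$, and the permitted start times are $\mathcal T=\{t_0,\dots,t_{m-1}\}$. Taking $t_0=0$ loses nothing, since the forecaster can ignore earlier data and nature can make them constant. Write
$$A(t,u)=\frac{x_{t+1}+\dots+x_u}{u-t}.$$
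Throughout, $\log$ has base 2.

**Definition 1 (Open-ended prediction).** The forecaster knows $\mathcal L$. Nature fixes a hidden sequence $x\in[0,1]^n$, which is revealed one entry at a time. At some $t\in\mathcal T$, having seen $x_1,\dots,x_t$, the forecaster *opens* a window and announces $\hat\mu\in[0,1]$. At some $u\in(t,n]$, having seen $x_1,\dots,x_u$, it *closes* the window and pays $(\hat\mu-A(t,u))^2$. It must open and close exactly once. We write $\mathrm{err}(\mathcal L)$ for the infimum, over randomized forecasters, of the worst-case expected loss.

Announcing $1/2$ shows that $\mathrm{err}(\mathcal L)\le 1/4$.

We borrow two further notions from [LQ25]. The *approximate uniformity* $\widetilde U(\mathcal L)$ is the largest ratio, over runs of consecutive blocks, of the total length of the run to its longest block. A *merge* of $\mathcal L$ is obtained by taking a run of blocks, cutting it into shorter runs, and replacing each by its total length. A forecaster for a merge can be simulated on the original instance, so $\mathrm{err}(\mathcal L)\le\mathrm{err}(\mathcal L')$ for every merge $\mathcal L'$ of $\mathcal L$.

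### 1.2 Our Results

**Back-loaded depth.** Our complexity measure looks for a merge in which, at every scale, the future is at least as long as the past.

**Definition 2.** A single block is *back-loaded of depth* $0$. A list of $2^k$ blocks is *back-loaded of depth* $k$ if both of its halves are back-loaded of depth $k-1$ and the total length of the second half is at least that of the first. The *depth* $d(\mathcal L)$ is the largest depth of a back-loaded merge of $\mathcal L$. The *spread* of a list is its total length divided by its shortest block length.

We always have $d(\mathcal L)\le\log m$. Dynamic programming over runs computes $d(\mathcal L)$ in polynomial time.

**Instance-dependent error bounds.**

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose that $\mathcal L$ has a back-loaded merge of depth $k\ge1$ and spread $\rho$, and let $\lambda=\min\{k,(\log\rho)/k\}\ge 1$. Then*
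$$\mathrm{err}(\mathcal L)\le 2^{-ck/\log(2\lambda)}.$$
*In particular, every instance of depth $d\ge1$ satisfies $\mathrm{err}(\mathcal L)\le 2^{-cd/\log(2d)}$.*

**Theorem 2.** *Every instance of depth $d$ satisfies $\mathrm{err}(\mathcal L)\ge 2^{-45(d+1)}$. This holds even if the forecaster chooses the closing time after seeing all of $x$.*

For $2^d$ equal blocks we have $\lambda=1$, so the error is $2^{-\Theta(d)}$ and Theorem 2 is tight up to the constant in the exponent. The factor $\log d$ in Theorem 1 is also necessary, as we show in Appendix B.

**Proposition 3.** *For infinitely many $d$, there is an instance of depth $d$ with $\mathrm{err}(\mathcal L)\ge2^{-O(d/\log d)}$.*

**Consequences.** When the window is declared in advance, the optimal error is $O(1/\log\widetilde U)$ and $\Omega(\max\{1/\widetilde U^2,1/\log m\})$ [LQ25]. Vanishing error therefore requires long merges with nearly equal blocks. With open-ended windows, non-decreasing blocks are enough. The next two corollaries are proved in Appendix A.

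**Corollary 4.** *Along any sequence of instances, $\mathrm{err}\to0$ if and only if the maximum number of blocks in a non-decreasing merge tends to infinity. Moreover, as $m\to\infty$, the smaller of the errors of an $m$-block instance and of its reversal tends to $0$, uniformly over instances.*

**Corollary 5.** *Every instance satisfies $\mathrm{err}(\mathcal L)\le\widetilde U(\mathcal L)^{-\Omega(1)}$. Furthermore:*

1. *The Cantor instances $\mathcal C_1=(1,1,1)$ and $\mathcal C_k=\mathcal C_{k-1}\circ(3^{k-1})\circ\mathcal C_{k-1}$, where $\circ$ is concatenation, have error $n^{-\Theta(1)}$.*
2. *Let $p^\star\in[0,1]^n$ consist of at most $r$ monotone runs, and suppose that $m_0=\sum_tp^\star_t\ge(r\log^2n)^{1+\Omega(1)}$. If each time $t$ is permitted independently with probability $p^\star_t$, then with high probability the error is $m_0^{-\Theta(1)}$.*

In the original model, these two errors are $\Theta(1)$ and $\Theta(1/\log m_0)$, respectively.

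**A sharp exponent.** For the other hard family of [LQ25], we determine the rate up to logarithmic factors.

**Theorem 6.** *For $\mathcal G_m=(1,2,4,\dots,2^{m-1})$,*
$$\Omega\big(m^{-2/3}/\log^2m\big)\le\mathrm{err}(\mathcal G_m)\le O\big(m^{-2/3}\log^{2/3}m\big).$$

In the reversal of $\mathcal G_m$, each block is longer than all later blocks together. Its depth is therefore $0$, and its error is $\Omega(1)$ by Theorem 2. So no measure that is invariant under reversal, such as $m$ or $\widetilde U$, can characterize open-ended prediction.

### 1.3 Related Work

The closest work is [LQ25], from which we take the instances, the notion of a merge, and the use of hard sequences that are constant on blocks. It builds on Drucker's forecaster [Dru13], which introduced the random choice of a timescale to this problem, and on the tree-based lower bound of Qiao and Valiant [QV19]. A learning variant is studied in [QV21a]. All of these works fix the window when the forecast is made. Qiao and Wu [QW26] carry restricted decision times over to regret minimization.

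Our upper bound passes through a labeling problem that is a version, with a margin, of the *sign preservation* game. Qiao and Valiant [QV21b] introduced that game to study calibration. Dagan et al. [DDF+25] gave a labeler that leaves $O(M^\alpha N^\beta)$ signs after $N$ rounds on $M$ cells, with $\alpha+\beta<1$. Noarov [Noa26] showed that the game determines the optimal calibration exponent. For equal blocks, the labeler of [DDF+25] could replace ours after discretization. In general, however, $M$ grows with the spread, which is not bounded in terms of $N$, and their bound becomes vacuous. We give a different labeler, with a guarantee that holds for every spread. The instance in Proposition 3 adapts the iterated binary-search strategy of [QV21b].

The decomposition behind Theorem 2 is a one-sided analogue of the description of sets that are lacunary of finite order in harmonic analysis [SS81, Bat09]. Our proofs use no external results, except for the estimates on random instances quoted in Appendix A.

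## 2 Instance-Dependent Upper Bounds

The running average moves slowly, so it approaches the forecast unless it stays on one side of it forever. We first reduce forecasting to guessing, for a fixed threshold, on which side this might happen. We then build a weak guessing rule and amplify it by a majority vote over scales.

### 2.1 From Forecasting to Labeling

Fix $\epsilon>0$ and an instance with $N$ blocks. A *path* is a vector $(y_0,\dots,y_N)$ with $|y_j-y_i|\le t_j-t_i$ for all $i<j$. For a sign $\sigma\in\{+,-\}$, an index $i<N$ is a *$\sigma$-record* if
$$\sigma\,(y_j-y_i)\ge\epsilon\,(t_j-t_i)\qquad\text{for all } j>i.$$
A *labeler* assigns a sign to each index $i<N$, using only $y_0,\dots,y_i$ and its own randomness. A *mistake* is a $\sigma$-record labeled $-\sigma$. The labeler has *rate* $\delta$ if, on every path, it makes at most $\delta N$ mistakes in expectation.

**Lemma 7.** *Suppose that $1/\epsilon$ is an integer, every block has length at least $1/\epsilon$, and some labeler has rate $\delta$. Then $\mathrm{err}(\mathcal L)\le4\epsilon^2+\delta/\epsilon$.*

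*Proof.* For each threshold $\theta\in\{\epsilon,2\epsilon,\dots,1-\epsilon\}$, run the labeler on the path $y_i^\theta=\sum_{s\le t_i}(x_s-\theta)$. Draw $i$ uniformly from $\{0,\dots,N-1\}$.

At time $t_i$, each threshold has a label for index $i$. Give threshold $0$ the label $+$ and threshold $1$ the label $-$. Then some $\theta$ has label $+$ while $\theta+\epsilon$ has label $-$. Announce this $\theta$. Close at the first $u\ge t_{i+1}$ with $|A(t_i,u)-\theta|\le2\epsilon$, or at the end of the sequence if there is none.

With probability at least $1-\delta/\epsilon$, index $i$ is not a mistake for any threshold. In that case there are $j,j'>i$ with
$$A(t_i,t_j)>\theta-\epsilon\qquad\text{and}\qquad A(t_i,t_{j'})<\theta+2\epsilon.$$
For the two artificial labels, the corresponding inequality holds trivially. For $u\ge t_{i+1}$, the average $A(t_i,u)$ changes by at most $\epsilon$ per timestep. It therefore enters $[\theta-2\epsilon,\theta+2\epsilon]$, and the loss is at most $4\epsilon^2$. In the remaining case the loss is at most $1$. ∎

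### 2.2 A Labeler for Back-Loaded Instances

Fix the constants $\eta=2^{-10}$ and $S=4/\eta^2+1$.

**Proposition 8.** *Let $Q\ge2/\eta$ be a power of two, and let $K=Q^S$. Consider a back-loaded instance with $N=K^h$ blocks and spread at most $\rho$. Suppose that*
$$\text{(a)}\ \ \eta Q\ge\log(Q/\epsilon)\qquad\text{or}\qquad\text{(b)}\ \ \eta Qh\ge4\log(\rho/\epsilon).$$
*Then there is a labeler of rate $2^{1-h}$.*

**Cells and stages.** A *cell of level $j$* is a set of indices $[aQ^j,(a+1)Q^j)\subseteq[0,N)$, where $a$ is an integer. The cells form a $Q$-ary tree. The *closure* of an interval $V=[a,b)$ is $[a,b]$. Let $\mathrm{top}(V)$ and $\mathrm{bot}(V)$ be the maximum and minimum of $y$ on the closure, and let $\mathrm{osc}(V)=\mathrm{top}(V)-\mathrm{bot}(V)$.

There are $h$ *stages*, numbered $g=0,\dots,h-1$. The *units* of stage $g$ are the cells of level $gS$, and its *frames* are the cells of level $(g+1)S$. Each frame has $K$ units, and the frames of one stage are the units of the next.

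**The labeler.** Each stage $g$ independently draws $s\in\{1,\dots,S-1\}$ uniformly, once, and sets $q=Q^s$. Its *groups* are the cells of level $gS+s$, each of which has $q$ units. The stage votes on index $i$ as follows.

1. Let $G$ be the group containing $i$. Consider the units $V=[a,b)\subseteq G$ with $b\le i$. Call $V$ a *floor* if $y_j\ge\mathrm{bot}(V)$ for all $j\in[b,i]$. Call it a *ceiling* if $y_j\le\mathrm{top}(V)$ for all $j\in[b,i]$.
2. If there are at least $\eta q$ floors and fewer than $\eta q$ ceilings, vote $+$. If there are at least $\eta q$ ceilings and fewer than $\eta q$ floors, vote $-$.
3. Otherwise, let $\mathrm{lo}$ and $\mathrm{hi}$ be the minimum and maximum of $\{y_j:j\in G,\ j\le i\}$. Vote $+$ if $y_i\le(\mathrm{lo}+\mathrm{hi})/2$, and $-$ if not.

The label of $i$ is the majority of its $h$ votes, with ties broken arbitrarily.

We will see that a wrong vote in Step 3 usually halves the room left to the path. The first lemma limits how much room the path can lose, and it is the only place where back-loading is used.

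For a cell $G$ with parent $P$, let $G^\to$ be the union of $G$ and its later siblings. Call $G$ *thin* if it is not the last child of $P$ and
$$\mathrm{osc}(G^\to)<2^{-\eta Q}\,\mathrm{osc}(P).$$
An index is *regular in stage $g$* if it lies in no thin cell of levels $gS,\dots,gS+S-1$. Regularity depends only on the path.

**Lemma 9.** *Under (a) or (b), every record is regular in all but at most $h/4$ stages.*

*Proof.* Let $i$ be a record. First assume (a). Let $G\ni i$ be a child of $P=[a,b)$ other than the last. By back-loading, the last child of $P$ covers at least a $1/Q$ fraction of the time $t_b-t_a$. Hence
$$\mathrm{osc}(G^\to)\ge|y_b-y_i|\ge\epsilon(t_b-t_i)\ge\frac\epsilon Q(t_b-t_a)\ge2^{-\eta Q}\,\mathrm{osc}(P).$$
So $i$ lies in no thin cell.

Now assume (b). Along the chain of cells containing $i$, the oscillation is non-decreasing. It starts at no less than $\epsilon\min_jl_j$ and ends at no more than $\sum_jl_j$. Passing from a thin cell to its parent multiplies it by more than $2^{\eta Q}$. So at most $\log(\rho/\epsilon)/(\eta Q)\le h/4$ cells of the chain are thin. ∎

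Call a unit of stage $g$ *$\sigma$-spoiled* if it contains a $\sigma$-record that is regular in stage $g$ and receives the vote $-\sigma$ from that stage.

**Lemma 10.** *For every path, stage, frame and sign $\sigma$, the expected number of $\sigma$-spoiled units in the frame is at most $2^{-8}K$.*

*Proof.* We treat $\sigma=+$; the other sign is symmetric. Let $i$ be a regular $(+)$-record with vote $-$. Let $G$ be its group and $P$ the parent of $G$. We bound the number of units containing such an $i$ in three cases.

**Case 1: there are fewer than $\eta q$ floors.** Every earlier unit of $G$ that contains a $(+)$-record is a floor. So the unit of $i$ is among the first $\eta q$ units of $G$ that contain a $(+)$-record. This case accounts for at most $\eta K$ units of the frame.

In the remaining cases there are at least $\eta q$ floors. Since the vote is $-$, there are also at least $\eta q$ ceilings, and $y_i\ge(\mathrm{lo}+\mathrm{hi})/2$.

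**Case 2: $y_j>\mathrm{hi}$ for some $j>i$ in the closure of $P$.** Define the *lifetime* of a unit $V$ as the least $r\ge1$ such that the $r$-th unit after $V$ has a larger top than $V$, or $\infty$ if there is no such $r$. Lifetimes do not depend on $s$.

Every ceiling has top at most $\mathrm{hi}$, and $P$ has $Q^{s+1}$ units. So every ceiling has lifetime less than $Q^{s+1}$. Each of the earliest $\eta q/2$ ceilings is followed by at least $\eta q/2$ units that precede the unit of $i$. None of these has a larger top, so its lifetime exceeds $\eta q/2\ge Q^{s-1}$. Thus at least an $\eta/2$ fraction of the units of $G$ have lifetime in $(Q^{s-1},Q^{s+1})$.

Let $M_s$ count the units of the frame with lifetime in this interval. The groups in which Case 2 occurs contain at most $2M_s/\eta$ units in total. Since $\sum_sM_s\le2K$, the expectation of this bound is at most
$$\frac{4K}{\eta(S-1)}=\eta K.$$

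**Case 3: $y_j\le\mathrm{hi}$ for all $j>i$ in the closure of $P$.** Suppose that $G$ has a next sibling $G'$. Since $i$ is a $(+)$-record, the path stays in $[y_i,\mathrm{hi}]$ on the closure of $(G')^\to$. Therefore
$$\mathrm{osc}((G')^\to)\le\mathrm{hi}-y_i\le\frac{\mathrm{hi}-\mathrm{lo}}2\le\frac12\,\mathrm{osc}(G^\to).$$
The quantity $\mathrm{osc}(G^\to)$ is non-increasing along the children of $P$. So the $r$-th child of this kind has $\mathrm{osc}(G^\to)\le2^{1-r}\mathrm{osc}(P)$. By regularity it is not thin, and $\mathrm{osc}(P)>0$ because $P$ contains a record. Hence $r\le\eta Q+1$.

Including the last child, Case 3 occurs in at most $\eta Q+2\le2\eta Q$ children of $P$. It accounts for at most $2\eta K$ units of the frame.

The three bounds sum to $4\eta K=2^{-8}K$. ∎

*Proof of Proposition 8.* Fix a path and a sign $\sigma$. A mislabeled $\sigma$-record receives at least $h/2$ wrong votes. By Lemma 9, its unit is $\sigma$-spoiled in at least $h/4$ stages.

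Fix a set $\Lambda$ of stages. We count the indices whose unit is $\sigma$-spoiled in every stage of $\Lambda$. Start from the root cell and reveal the random choices of stages $h-1,h-2,\dots,0$ in turn. At stage $g$, split every retained frame into its $K$ units. If $g\in\Lambda$, retain only the $\sigma$-spoiled ones.

Whether a unit is spoiled depends only on the random choice of its own stage. So, by Lemma 10, the expected number of retained cells is multiplied by at most $2^{-8}K$ when $g\in\Lambda$, and by $K$ otherwise. The expected final count is at most $2^{-8|\Lambda|}N$.

Summing over both signs and the at most $2^h$ sets with $|\Lambda|\ge h/4$ gives at most $2\cdot2^h\cdot2^{-2h}N$ mistakes in expectation. ∎

### 2.3 The General Case

*Proof of Theorem 1.* We may assume that $\mathcal L$ is itself back-loaded of depth $k$ and spread $\rho$. Let $Q$ be the smallest power of two that is at least $C_0\lambda^2$, for a sufficiently large absolute constant $C_0$. Then $\log Q=O(\log(2\lambda))$. Set
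$$h=\left\lfloor\frac k{2S\log Q}\right\rfloor,\qquad\epsilon=2^{-\lfloor h/3\rfloor}.$$
If $h<3$, the bound $\mathrm{err}\le1/4$ suffices for small enough $c$. So assume $h\ge3$, which gives $h\ge k/(4S\log Q)$.

Merge consecutive runs of $2^{k-hS\log Q}$ blocks. The result is back-loaded, has $Q^{Sh}$ blocks, and has spread at most $\rho$. Each of its blocks has length at least $2^{k/2}\ge1/\epsilon$. One of the hypotheses of Proposition 8 holds:

- If $\lambda=k$, then $\log(Q/\epsilon)\le\log Q+\sqrt Q\le\eta Q$, which is (a).
- If $\lambda=(\log\rho)/k$, then $4\log(\rho/\epsilon)\le8k\sqrt Q\le\eta Qk/(4S\log Q)\le\eta Qh$, which is (b).

Lemma 7 now gives $\mathrm{err}(\mathcal L)\le4\epsilon^2+2^{1-h}/\epsilon\le18\cdot2^{-2h/3}$. Together with $\mathrm{err}\le1/4$, this yields $\mathrm{err}(\mathcal L)\le2^{-\Omega(h)}$. ∎

## 3 Instance-Dependent Lower Bounds

### 3.1 Hard Sequences from Weighted Signs

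A lower bound on the variance of each window is no longer enough, since the forecaster can wait for a favorable one. We need all windows with a given start to fall on the same side of $1/2$.

Give each block a weight $w_j>0$ and a sign $\xi_j\in\{\pm1\}$. The *distortion* of the weights is
$$\Gamma=\frac{\max_j w_j/l_j}{\min_j w_j/l_j}.$$
Say that *$\sigma$ leads from $i$* if, in every run of blocks that starts at block $i$, the total weight of sign $-\sigma$ is at most half the total weight of sign $\sigma$.

**Lemma 11.** *Fix weights of distortion $\Gamma$. Suppose that the signs are random and that, for every $i$ and $\sigma$,*
$$\Pr[\sigma\text{ leads from }i\mid\xi_1,\dots,\xi_{i-1}]\ge p.$$
*Then $\mathrm{err}(\mathcal L)\ge p/(36\Gamma^2)$, even if the window is closed in hindsight.*

*Proof.* Scale the weights so that $\max_jw_j/l_j=1$. Fill block $j$ with the value $(1+\xi_jw_j/l_j)/2$. If $\sigma$ leads from $i$, then for every $i'\ge i$,
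$$\sigma\sum_{j=i}^{i'}w_j\xi_j\ge\frac13\sum_{j=i}^{i'}w_j\ge\frac1{3\Gamma}\sum_{j=i}^{i'}l_j.$$
Thus
$$\sigma\sum_{s=t_{i-1}+1}^u\Big(x_s-\frac12\Big)\ge\frac{u-t_{i-1}}{6\Gamma}$$
at every block boundary $u\ge t_{i-1}$. Both sides are affine in $u$ within a block, so the inequality holds for all $u>t_{i-1}$.

Condition on the forecaster's randomness and on the data seen when it opens, say at $t_{i-1}$. Take $\sigma=+$ if $\hat\mu\le1/2$, and $\sigma=-$ otherwise. With conditional probability at least $p$, every closing time costs at least $1/(6\Gamma)^2$. ∎

### 3.2 A Tree Decomposition

Let $H=d(\mathcal L)+1$. We build an ordered tree whose nodes are runs of blocks, such that a node of height $j\ge1$ has depth at most $j-1$ in the sense of Definition 2.

- The root is $\mathcal L$ and has height $H$.
- A node of height $j\ge2$ is cut greedily, from left to right, into maximal runs of depth at most $j-2$. These are its children.
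- The children of a node of height $1$ are its individual blocks, which are the leaves.

Write $|v|$ for the total length of node $v$. A node may have arbitrarily many children, but their lengths must decay.

**Lemma 12.** *The total length of any four consecutive siblings is at least the total length of all siblings after them.*

*Proof.* Suppose that the siblings after $v_1,v_2,v_3,v_4$ are longer in total than these four. Let $j$ be the height of the parent. If $j=1$, merging the four into one block and the rest into another gives a back-loaded merge of depth $1$. This contradicts the parent having depth $0$.

Let $j\ge2$. By the maximality of $v_1$ and $v_3$, each of the runs $v_1v_2$ and $v_3v_4$ has a back-loaded merge of depth $j-1$. Extend the last block of the first merge up to the start of the second merge. Extend the last block of the second merge to the end of the parent. Lengthening a last block preserves back-loading, and the second merge is now at least as long as the first. Together they form a back-loaded merge of depth $j$, again a contradiction. ∎

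Call the first four children of a node *early* and any others *late*. Deleting the edge from each late node to its parent splits the tree into *components*. Let $\ell(v)$ be the distance from $v$ to the top node of its component. A component has at most $4^a$ nodes with $\ell(v)=a$. Let $\mathrm{core}(v)$ be the set of leaves under $v$ that lie in the component of $v$. The core of a leaf is the leaf itself.

### 3.3 Weights and Signs

**Weights.** Give the root weight $1$. If the early children of $v$ have total length $E$, give each child $u$ the weight
$$w(u)=w(v)\,\frac{|u|}E\cdot\begin{cases}1&\text{if $u$ is early,}\\6^{-\ell(v)-1}&\text{if $u$ is late.}\end{cases}$$
The block weights are the weights of the leaves. By induction, $w(v)$ equals the total weight of $\mathrm{core}(v)$.

By Lemma 12, $|v|/E\in[1,2]$. Along an edge, the ratio of weight to length is multiplied by $|v|/E$, and also by $6^{-\ell(v)-1}$ if the child is late. The exponents $\ell(v)+1$ of the late edges on a root-to-leaf path sum to at most $H$. Hence
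$$\Gamma\le12^H.$$

**Lemma 13.** *Let $J$ be an initial segment of the leaves under a node $v$. The weight of $J\setminus\mathrm{core}(v)$ is at most a quarter of the weight of $J\cap\mathrm{core}(v)$. In particular, the leaves under $v$ weigh at most $\frac54w(v)$ in total.*

*Proof.* We use induction on the height; the claim is trivial for a leaf. Every leaf of $J\setminus\mathrm{core}(v)$ lies under a late child of some node $u$, where $u$ is $v$ or a descendant of $v$ in the same component. Early children precede late ones, so $\mathrm{core}(u)\subseteq J\cap\mathrm{core}(v)$.

By Lemma 12 and the induction hypothesis, the leaves under the late children of $u$ weigh at most $\frac54\cdot6^{-\ell(u)-1}w(u)$. Nodes $u$ with the same value of $\ell(u)$ have disjoint cores. The claim follows because $\frac54\sum_{a\ge0}6^{-a-1}=\frac14$. ∎

**Signs.** Independently, *mark* each node $v$ with probability $8^{-\ell(v)}$ and give each mark a uniformly random sign. The top node of every component is always marked. List the nodes in preorder, with parents before children and siblings from left to right. The sign $\xi_j$ of leaf $j$ is the sign of the latest mark in its component at or before that leaf.

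Each component thus holds a sign that changes rarely, and different components are independent.

### 3.4 Lower Bound in Terms of Depth

*Proof of Theorem 2.* Fix a leaf $i$. By symmetry, it suffices to bound the probability that $+$ leads from $i$.

Let $a_0=i,a_1,\dots,a_H$ be the path from $i$ to the root. The leaves from $i$ onward are covered, in order, by the following *pieces*: $a_0$, the later siblings of $a_0$, the later siblings of $a_1$, and so on. Call a piece *protected* if it is $a_0$, or it is early, or it is among the first twelve late nodes that follow some $a_j$ as siblings. Let $\mathcal E$ be the event that every leaf in the core of a protected piece has sign $+$.

**Event $\mathcal E$ implies that $+$ leads.** Take a run that starts at $i$. Let $X$ be the weight of its leaves that lie in cores of protected pieces. By Lemma 13, its other leaves in protected pieces weigh at most $X/4$.

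Suppose that the run reaches an unprotected sibling of $a_j$. Then it fully contains twelve protected late siblings of $a_j$. By Lemma 12, the remaining length at least halves after every four siblings. So the unprotected siblings have at most $1/7$ of the total length of these twelve. The weights of late siblings are proportional to their lengths. Applying Lemma 13 and summing over $j$, the leaves of the run in unprotected pieces weigh at most $\frac54\cdot\frac17X\le X/4$.

On $\mathcal E$, the run therefore has positive weight at least $X$ and negative weight at most $X/2$.

**Event $\mathcal E$ is likely enough.** For each component $C$ that contains a protected piece, let $v_C$ be its first protected piece. Let $\mathcal E_C$ be the event that $v_C$ has a positive mark and that no later node of $C$ has a negative mark. These events are independent, and together they imply $\mathcal E$. They involve only nodes whose first leaf is at least $i$, so they are jointly independent of $\xi_1,\dots,\xi_{i-1}$. A union bound gives
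$$\Pr[\mathcal E_C]\ge\frac{8^{-\ell(v_C)}}2\Big(1-\sum_{a\ge1}\frac{4^a8^{-a}}2\Big)=\frac{8^{-\ell(v_C)}}4.$$

At most $12H$ of these components have a protected late sibling as their top node, and for them $\ell(v_C)=0$. The others meet the path $a_0,\dots,a_H$, so there are at most $H+1$ of them. For those, $\ell(v_C)$ counts the proper ancestors of $v_C$ in $C$, all of which belong to $\{a_1,\dots,a_H\}$. Components are disjoint, so $\sum_C\ell(v_C)\le H$. Therefore
$$\Pr[\mathcal E\mid\xi_1,\dots,\xi_{i-1}]\ge4^{-(13H+1)}\,8^{-H}\ge2^{-31H}.$$
Lemma 11 gives $\mathrm{err}(\mathcal L)\ge2^{-31H}/(36\cdot144^H)\ge2^{-45H}$. ∎

## 4 The Geometric Instance

On $\mathcal G_m$, the running average is dominated by the most recent blocks. This makes a fixed window hard to predict, but it also lets the average return to earlier values. Throughout this section, $m$ is sufficiently large.

*Proof of Theorem 6.*

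**Upper bound.** Let $\epsilon=((\log m)/m)^{1/3}$ and $r=\lceil\log(1/\epsilon)\rceil$. Merge consecutive runs of $r$ blocks into *segments* numbered $0,\dots,q$, where $q=\lfloor m/r\rfloor-1$. Let $\nu_j$ be the average of segment $j$. For $j\ge i$, the average from the start of segment $i$ to the end of segment $j$ is within $2^{-r}\le\epsilon$ of $\nu_j$.

Draw $i$ uniformly from $\{1,\dots,q\}$. Open at the start of segment $i$ and announce $\nu_{i-1}$. Close as soon as the average is within $2\epsilon$ of the forecast, or at time $n$ if this never happens.

Let $I_i$ be the smallest interval containing $\nu_i,\dots,\nu_q$. Then
$$\sum_{i=1}^q\mathrm{dist}(\nu_{i-1},I_i)=\sum_{i=1}^q\big(|I_{i-1}|-|I_i|\big)\le1.$$
So $\mathrm{dist}(\nu_{i-1},I_i)\le\epsilon$ with probability at least $1-1/(\epsilon q)$. In that case, the running average is at least $\nu_{i-1}-2\epsilon$ at the end of some segment, and at most $\nu_{i-1}+2\epsilon$ at the end of some segment. After segment $i$ it moves by at most $\epsilon$ per timestep, so it comes within $2\epsilon$ of the forecast. The expected loss is at most
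$$4\epsilon^2+\frac1{\epsilon q}=O\big(m^{-2/3}\log^{2/3}m\big).$$

**A hard process.** Let $b=m^{-1/3}/2$ and $B=\lceil3(\ln m)/b\rceil$. Define a walk with $Z_0=0$. At each step, it *freezes* with probability $1/m$ and then stays at its current position forever. Otherwise it moves by $\pm1$, going toward $0$ with probability $(1+b)/2$. From $0$ it moves in a uniformly random direction. Fill block $j$ with $\frac12+Z_j/(2B)$, clipped to $[0,1]$.

An excursion from $0$ leaves $[-B,B]$ with probability at most $\big(\frac{1-b}{1+b}\big)^B\le e^{-2bB}\le m^{-6}$. So clipping occurs with probability at most $m^{-5}$. Evaluating the loss on the unclipped values therefore changes its expectation by $O(m^{-3})$. It suffices to show that the expected loss is $\Omega(1)$ when measured in the units of $Z$. Rescaling then gives $\Omega(B^{-2})=\Omega(m^{-2/3}/\log^2m)$.

**Moving away from the forecast.** The walk never freezes with probability at least $1/4$. So with at least this probability, the forecaster opens while the walk is unfrozen. Condition on such a history and on the forecaster's randomness. Say that it opens just before block $i$ with forecast $v$, in the units of $Z$. Choose a sign $\sigma$ with $\sigma(Z_{i-1}-v)\ge0$, and let
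$$D_j=\sigma(Z_j-v)-3.$$

With probability at least $4^{-4}$, the next four steps go in direction $\sigma$ (or all remaining steps do, if there are fewer). Condition on this as well. Closing during these blocks costs at least $1$. So assume that the window is still open after block $i+3$, and note that $D_{i+3}\ge1$.

If the window closes during block $j$, its average is a convex combination of $Z_i,\dots,Z_j$. The coefficients of $Z_{j-a}$ for $a\ge1$ are proportional to $2^{-a}$, and $|Z_{j-a}-Z_j|\le a$. So the average is within $2$ of $Z_j$. When $D_j\ge0$, the loss is therefore at least $(D_j+1)^2$.

**Waiting does not help.** Define
$$\Phi_j=\begin{cases}(D_j+2bD_j^2)/4&\text{if the walk is unfrozen,}\\(D_j+1)^2&\text{if it is frozen.}\end{cases}$$
Consider an unfrozen state with $D_j=D>0$. Freezing raises $\Phi$ by at least $3D^2/4$. A move changes $D$ by $\pm1$ with mean at least $-b$, so it changes $\Phi$ in expectation by at least $(b-4b^2D)/4$.

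If $D\le1/(4b)$, both changes are non-negative. If $D>1/(4b)$, the overall drift is at least
$$\frac{3D^2}{4m}-b^2D\ge D\Big(\frac3{16bm}-b^2\Big)\ge0,$$
because $b^3=1/(8m)$. So $\Phi$ is a submartingale as long as $D_j>0$.

Let $\tau$ be the first $j>i+3$ such that $D_j\le0$ or the window closes during block $j$. This is a bounded stopping time. If $D_\tau\le0$, then the walk is unfrozen and $D_\tau>-1$, so $\Phi_\tau\le0$. Otherwise the loss is at least $(D_\tau+1)^2\ge\Phi_\tau$. In both cases the loss is at least $\Phi_\tau$, and optional stopping gives $\mathbb E[\Phi_\tau]\ge\Phi_{i+3}\ge1/4$. ∎

## 5 Discussion

The depth determines $\log(1/\mathrm{err})$ up to a factor of $O(\log d)$, and no function of the depth alone can do better. A sharper measure must account for the adversary's ability to reweight blocks by shrinking their values, as in Lemma 11. One candidate is the minimum, over weight vectors $w$, of the depth of $w$ plus the logarithm of its distortion. The proof of Theorem 2 gives the corresponding lower bound on the error. We do not know whether a forecaster can match it.

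We have not optimized the constants, and the constant $c$ in Theorem 1 is very small. The exact exponent for equal blocks remains open. It is also open which $m$-block instance is the easiest. In the original model, equal blocks are optimal up to a constant factor [LQ25]. With open-ended windows, Theorem 6 makes the geometric instance a natural competitor.

## A Proofs of Corollaries

### A.1 Proof of Corollary 4

Let $M$ be the maximum number of blocks in a non-decreasing merge. A non-decreasing list of $2^k$ blocks is back-loaded, so $d\ge\lfloor\log M\rfloor$. Conversely, cut a back-loaded list of depth $d$ after blocks $1,2,4,\dots,2^{d-1}$. Each part is at least as long as all earlier parts together, so $M\ge d+1$. The first claim now follows from Theorems 1 and 2.

For the second claim, start with the $m+1$ block boundaries. While at least two points remain, bisect their span, keep a closed half containing at least half of the points, and record the outermost point of the other half. This lasts for at least $\log m$ rounds.

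Let $p_1>p_2>\cdots$ be the points recorded on the right. In the round that records $p_j$, all later points lie in the left half of the span. Hence $p_j-p_{j+1}\ge p_{j+1}-p_{j+2}$, and these points delimit a non-decreasing merge. The points recorded on the left do the same for the reversed instance. One of the two sides has at least $\frac12\log m$ points, so Theorem 1 applies with a depth that tends to infinity. ∎

### A.2 Proof of Corollary 5

**Approximate uniformity.** We may assume $\widetilde U\ge6$, since $\mathrm{err}\le1/4$. Take a run of total length $L$ whose longest block has length $L/\widetilde U$, and let $k=\lfloor\log_3(\widetilde U/2)\rfloor$. Split the time interval of the run in the ratio $1:2$, and repeat recursively for $k$ levels in total. Every part has length at least $3^{-k}L\ge2L/\widetilde U$. In every split, the second part exceeds the first by at least the same amount.

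Move each cut forward to the nearest block boundary. The length of any part changes by less than $L/\widetilde U$. We obtain a back-loaded merge of depth $k$ and spread at most $2\cdot3^k$. Theorem 1 applies with $\lambda\le3$ and gives $\mathrm{err}\le\widetilde U^{-\Omega(1)}$.

For both remaining claims, the lower bound is $\mathrm{err}\ge(2m)^{-45}$, which follows from Theorem 2 and $d\le\log m$.

**Cantor instances.** Let $v_2(i)$ be the exponent of $2$ in $i$. We use the following observation.

> (∗) If $f$ is non-decreasing, the list $\big(f(v_2(i))\big)_{i=1}^{2^k}$ is back-loaded.

Indeed, the two halves of any dyadic run agree except possibly in their last entries, and the last index of the second half has the larger value of $v_2$.

Block $i$ of $\mathcal C_k$ has length $3^{\max\{v_2(i)-1,0\}}$. By (∗), the first $2^k$ blocks are back-loaded, and their spread is at most $n=3^k$. Theorem 1 gives $\mathrm{err}\le n^{-\Omega(1)}$.

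**Random instances.** The average-case theorem of [LQ25] states that, with probability at least $1-e^{-m_0/3}-1/n$, both $m=O(m_0)$ and $\widetilde U=\Omega(m_0/(r\log^2n))$ hold. Under our assumption, the latter is $m_0^{\Omega(1)}$. The two bounds above then give $\mathrm{err}=m_0^{-\Theta(1)}$. ∎

## B An Instance with Error $2^{-\Theta(d/\log d)}$

*Proof of Proposition 3.* Let $K\ge2$ be a power of two, let $m=K^K$, and let $R=8^{2K}$. For $i\in\{1,\dots,m\}$, let $v(i)$ be the number of trailing zeros of $i$ in base $K$, and let $c(i)$ be its last nonzero digit. Set
$$l_i=R^{v(i)},\qquad w_i=8^{-c(i)}\,l_i.$$
By (∗), the instance is back-loaded, so its depth is $d=K\log K$. The weights have distortion $\Gamma\le8^K$. Give the blocks independent uniform signs.

For $i<m$, let $i^+$ be the smallest multiple of $K^{v(i)+1}$ that exceeds $i$. Write $v=v(i)$, and consider the blocks strictly between $i$ and $i^+$.

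- Those with $v$ trailing zeros have distinct last nonzero digits, all larger than $c(i)$. They weigh at most $w_i/7$ in total.
- For each $s\ge1$, at most $K^{s+1}$ of them have $v-s$ trailing zeros. Since $w_i\ge8^{1-K}R^v$, all of these together weigh at most
$$\sum_{s\ge1}K^{s+1}R^{v-s}\le2K^2R^{v-1}\le w_i/4.$$

So the blocks strictly between $i$ and $i^+$ weigh at most $w_i/2$. It follows that $\sigma$ leads from $i$ whenever every block in the chain $i,i^+,i^{++},\dots,m$ has sign $\sigma$.

The value of $v$ strictly increases along this chain, so the chain has at most $K+1$ members. Lemma 11 applies with $p=2^{-K-1}$ and gives
$$\mathrm{err}(\mathcal L)\ge\frac{2^{-K-1}}{36\cdot64^K}=2^{-O(K)}=2^{-O(d/\log d)}.$$
This matches Theorem 1 up to the constant in the exponent. ∎
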